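\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\title{On the Minimax Class-to-Sample Ratio\\ for Supervised Pre-training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
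A supervised pre-training dataset of size $N$ must be divided into $K$ classes with $n$ samples each. Minimizing a risk bound of order $n^{-1/2}+K^{-1/2}$ suggests that $K\propto\sqrt N$, so that the best ratio $K/n$ is the same at every scale. We determine the optimal division over all algorithms that select a backbone from a given class. For $d$-dimensional features, evaluated by norm-bounded cross-entropy probes on $m$ new classes, the minimax excess risk is, up to logarithmic factors,
\[
\sqrt{\frac pK}+\min\Big\{\frac1{\sqrt n},\ \frac{r^{1/3}}{n^{2/3}},\ \frac{\sqrt{rd}}{n}\Big\},\qquad r=\min\{m,d\},
\]
where $p$ is the log-cardinality of the backbone class. No assumption is made on the distribution of the classes. As $N$ grows, the optimal number of classes scales first as $N^{1/2}$, then as $N^{4/7}$, and finally as $N^{2/3}$. The ratio is invariant only while $N\lesssim pr^4$. Standard pre-training can be polynomially suboptimal. The optimal rate is attained by a new objective that applies the jackknife to the Lagrange dual of the probing problem.
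\end{abstract}

\section{Introduction}

Whoever builds a labeled dataset for pre-training has to decide between more classes and more samples per class. Zhang, Wang, Hu, Koh and Ratner~\cite{zhang} formalized this decision through two-step sampling: draw $K$ classes from a population of classes, then draw $n$ samples from each. They proved a downstream risk bound whose leading terms are $n^{-1/2}$ and $K^{-1/2}$. Minimizing it subject to $Kn=N$ gives a \emph{square-root law}, $K\propto\sqrt N$. They proposed to use the resulting invariance of $K/n$ to tune the ratio on a small dataset and carry it over to a large one.

The minimizer of an upper bound need not minimize the risk. To know how far the ratio can be extrapolated, one needs the true cost of having only $n$ samples per class. The term $n^{-1/2}$, which also appears in the dimension-free bounds for learning-to-learn~\cite{maurer}, is the cost of fitting a classifier head. But the head is discarded after pre-training. We only need to know how well a good head \emph{would} perform, on average over many classes, and this may be easier than finding one.

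We determine how much easier it is. The answer depends on the number $m$ of classes in the \emph{downstream} task, as well as on the feature dimension $d$. Our contributions are the following.
\begin{itemize}[leftmargin=0.5cm]
\item We find the minimax excess downstream risk up to logarithmic factors, jointly in $K$, $n$, $m$, $d$ and the size of the backbone class (Theorem~\ref{thm:main}). For fixed $m$ and unrestricted dimension, the cost of finite classes is $n^{-2/3}$. Excess risk $\epsilon$ therefore requires a dataset of size about $\epsilon^{-7/2}$, whereas standard pre-training requires $\epsilon^{-4}$.
\item We derive the optimal design (Corollary~\ref{cor:design}). It has three phases, with $K\propto N^{1/2}$, $N^{4/7}$ and $N^{2/3}$, and we locate both transitions.
\item We give an objective that attains the optimal rate (Section~\ref{sec:alg}). It rests on a dimension-free estimate of the risk of the best probe, whose bias can be polynomially smaller than that of the training loss. For comparison, we also find the exact worst-case rate of standard pre-training (Theorem~\ref{thm:erm}).
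\end{itemize}

\section{Motivating Observations}\label{sec:obs}

The two calculations in this section are heuristic. They indicate where the exponents come from and are not used in the proofs. Divide the feature space into $r\le m$ blocks of dimension $k$. Suppose that each class lives in a random block and that its samples are signed basis vectors, with a small mean $\mu$.

\textbf{1) The training loss rewards noise.} Even if $\mu=0$, the empirical mean has norm about $n^{-1/2}$. For large $k$, a head aligned with it lowers the training loss by that order. A useless backbone then looks as good as one with a real advantage of order $n^{-1/2}$. Adding classes does not help, because each of them contributes the same bias.

\textbf{2) Only part of this bias can be removed.} A head of norm $w\le1$ aligned with $\mu$ gains about $w\|\mu\|-w^2/(kr)$, since it disturbs only the fraction $1/r$ of the samples that share its block. The best gain is thus linear in $\|\mu\|^2$ up to $\|\mu\|\approx1/(kr)$, and it bends to a square root beyond that point. Now $\|\mu\|^2$ has an unbiased estimate with noise about $1/(n\sqrt k)$. The bend is hidden by this noise once $k\gtrsim(n/r^2)^{2/3}$. At that threshold the gain at stake is $1/(kr)\approx r^{1/3}n^{-2/3}$. The constraints $k\ge1$ and $k\le d/r$ produce the other two terms of the rate.

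\section{Theoretical Understanding}

We first fix the setting, then state the minimax rate and the design that it implies, and finally contrast them with standard pre-training.

\subsection{Setup and notations}

\textbf{Dataset.} We use the first data generation process of~\cite{zhang}. A class is a distribution on an input space $\mX$, and $\mD$ is an unknown distribution over classes. The pre-training dataset consists of $n$ i.i.d.\ samples from each of $K$ classes drawn i.i.d.\ from $\mD$. As in~\cite{galanti}, a downstream task is the balanced classification of $m\ge2$ fresh classes $\mP_1,\dots,\mP_m$ drawn i.i.d.\ from $\mD$. This takes the place of the transferability assumption in~\cite{zhang}.

\textbf{Model.} A backbone $h$ maps $\mX$ to the Euclidean unit ball of $\R^d$. It is chosen from an arbitrary class $\mH$ with $|\mH|\le2^p$, where $p\ge1$ is an integer. Infinite classes are treated in Section~\ref{sec:ext}. A probe is an element of
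\[
\mW=\{W\in\R^{m\times d}:\ \text{every row } w_j \text{ satisfies }\|w_j\|\le B\}.
\]
The radius $B>0$ is fixed. The letters $c,C$ denote positive constants that depend only on $B$ and may change from line to line.

\textbf{Loss.} We use the cross-entropy minus the constant $\log m$:
\[
\ell(u,y)=-u_y+\log\Big(\frac1m\sum_{j=1}^me^{u_j}\Big).
\]

\textbf{Risks.} The downstream risk of a backbone and its excess risk are
\[
\mR(h)=\E_{\mP_1,\dots,\mP_m\sim\mD}\ \min_{W\in\mW}\ \frac1m\sum_{y=1}^m\E_{x\sim\mP_y}\,\ell(Wh(x),y),
\qquad \mE(h)=\mR(h)-\min_{h'\in\mH}\mR(h').
\]
A pre-training algorithm is any rule, possibly randomized, that maps the dataset to some $\hat h\in\mH$. The minimax excess risk is
\[
\mathfrak M(K,n)=\sup_{(\mX,\mH):\,|\mH|\le2^p}\ \inf_{\hat h}\ \sup_{\mD}\ \E\,\mE(\hat h).
\]

\subsection{The minimax trade-off between intra-/inter-class diversity}

Throughout, let
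\[
r=\min\{m,d\},\qquad
\rho=\rho(n)=\min\Big\{\frac1{\sqrt n},\ \frac{r^{1/3}}{n^{2/3}},\ \frac{\sqrt{rd}}n\Big\}.
\]

\begin{theorem}\label{thm:main}
For all $n,d,p\ge1$, $m\ge2$ and $K\ge\max\{m,p\}$,
\[
c\left(\sqrt{\frac pK}+\frac{\rho(n)}{\log^2(eK)}\right)\ \le\ \mathfrak M(K,n)\ \le\ C\left(\sqrt{\frac pK}+\rho(n)\log(en)\right).
\]
With $\min\{1,\sqrt{p/K}\}$ in place of $\sqrt{p/K}$, the lower bound holds for every $K\ge1$. It holds for a single class $\mH$ that depends only on $p$ and $d$.
\end{theorem}

The proof is in Appendices~\ref{app:prop}--\ref{app:lower}. The theorem needs no realizability, task diversity or eigenvalue condition. It shows that the familiar term $n^{-1/2}$ is necessary only when both $m$ and $d$ are at least about $\sqrt n$.

\subsection{Balancing the two diversities: three phases of the optimal ratio}

Below, $\tilde O$ and $\tilde\Theta$ hide constants and powers of $\log N$.

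\begin{corollary}\label{cor:design}
Let $p\le N^{0.99}$ and $x=N/p$, and define
\[
\bar n=\min\big\{x^{1/2},\ r^{2/7}x^{3/7},\ (rdx)^{1/3}\big\},\qquad \bar K=N/\bar n .
\]
If $m\le\bar K$, then $\min_{Kn\le N}\mathfrak M(K,n)=\tilde\Theta(\sqrt{p/\bar K})$. Every design with $Kn\le N$ and $\mathfrak M(K,n)=\tilde O(\sqrt{p/\bar K})$ has $K=\tilde\Theta(\bar K)$ and $n=\tilde\Theta(\bar n)$.
\end{corollary}

The proof is in Appendix~\ref{app:cor}, and Table~\ref{tab} lists the three cases. The class-to-sample ratio is independent of $N$ in the first phase only. Afterwards it grows polynomially, so a ratio tuned at a small scale prescribes too few classes at a large one.

\begin{table}[h]
\centering
\caption{The minimax design up to logarithmic factors, with $x=N/p$ and $r=\min\{m,d\}$.}\label{tab}
\medskip
\begin{tabular}{cccc}
\toprule
Dataset size & Classes $\bar K$ & Ratio $\bar K/\bar n$ & Excess risk\\
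\midrule
$x\le r^4$ & $p\,x^{1/2}$ & $p$ & $x^{-1/4}$\\[2pt]
$r^4\le x\le r^{1/2}d^{7/2}$ & $p\,r^{-2/7}x^{4/7}$ & $p\,r^{-4/7}x^{1/7}$ & $r^{1/7}x^{-2/7}$\\[2pt]
$x\ge r^{1/2}d^{7/2}$ & $p\,(rd)^{-1/3}x^{2/3}$ & $p\,(rd)^{-2/3}x^{1/3}$ & $(rd)^{1/6}x^{-1/3}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{When the square-root law persists: standard pre-training}

For $2\le m'\le K$, \emph{$m'$-way empirical risk minimization} (ERM) forms $\lfloor K/m'\rfloor$ disjoint groups of $m'$ classes. It minimizes the average training cross-entropy over $h\in\mH$ and over one head per group, with rows of norm at most $B$. The case $m'=K$ is the usual supervised pre-training studied in~\cite{zhang}.

\begin{theorem}\label{thm:erm}
Let $K\ge\max\{m,p\}$ and $\rho_0=\min\{n^{-1/2},d/n\}$. The expected excess risk of $m$-way ERM is at most $C(\sqrt{p/K}+\rho_0)$. For every $2\le m'\le K$, there are $\mH$ and $\mD$ for which the expected excess risk of $m'$-way ERM is at least $c(\sqrt{p/K}+\rho_0)$.
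\end{theorem}

The proof is in Appendices~\ref{app:upper} and~\ref{app:erm}. For $m$-way ERM, then, the square-root law is the correct worst-case design all the way up to $N\asymp pd^4$. This agrees qualitatively with the experiments of~\cite{zhang}, which use ERM, wide features and $N\le10^5$. In the range $pm^4\ll N\le pd^4$, however, the law reflects the algorithm: a different objective with more classes does polynomially better.

\section{Justification and Application}

We now describe the objective behind the upper bound and extend its guarantee.

\subsection{Which objective attains the minimax rate?}\label{sec:alg}

If $m\ge\min\{d,\sqrt n\}$, then $\rho=\rho_0$ and $m$-way ERM is already optimal. Otherwise, discard at most one sample per class to make $n$ even. We still have $m\le\min\{d,\sqrt n\}$, and $\rho$ changes by a bounded factor.

The best probe loss is not a smooth function of the data distribution, because the norm constraints switch on and off. This is the bend of Section~\ref{sec:obs}. For fixed Lagrange multipliers the problem is smooth. We therefore remove the bias first and optimize the multipliers afterwards.

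\textbf{Extending the loss.} Fix a smooth $\varphi:\R\to\R$ with $\varphi(u)=e^u-1$ on $[-2B,2B]$, and with $c\le\varphi''\le C$ and $|\varphi'''|,|\varphi''''|\le C$ on all of $\R$. Define
\[
A(u)=\min_{b\in\R}\Big\{b+\frac1m\sum_{j=1}^m\varphi(u_j-b)\Big\},\qquad \tilde\ell(u,y)=A(u)-u_y .
\]
Then $\tilde\ell=\ell$ for all logits that a probe in $\mW$ can produce (Lemma~\ref{lem:A}).

\textbf{The dual jackknife.} Fix $h$ and a group of $m$ classes. Let $S$ be their samples, and split each class in half to obtain $S'$ and $S''$. Let $\hat L_S(W)$ be the average of $\tilde\ell(Wh(x),y)$ over $S$. For $\Lambda=(\lambda_1,\dots,\lambda_m)$, put
\[
\hat D_S(\Lambda)=\min_{W\in\R^{m\times d}}\Big\{\hat L_S(W)+\frac1{2m}\sum_{j=1}^m\lambda_j(\|w_j\|^2-B^2)\Big\}.
\]
Let $\lambda=C_1\rho\log n$ for a large constant $C_1$, let $C_2=(1+e^{2B})/B$, and let $\mG=\{\lambda,2\lambda,\dots,\lceil C_2/\lambda\rceil\lambda\}^m$. Our estimate of the best probe loss is
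\begin{equation}\label{eq:T}
T=\max_{\Lambda\in\mG}J(\Lambda),\qquad
J(\Lambda)=2\hat D_S(\Lambda)-\tfrac12\big(\hat D_{S'}(\Lambda)+\hat D_{S''}(\Lambda)\big).
\end{equation}

\begin{proposition}\label{prop}
There are $C_1$ and $n_0$, depending only on $B$, such that the following holds for even $n\ge n_0$ and $2\le m\le\min\{d,\sqrt n\}$. Fix any backbone and any $m$ classes, and let $W^*\in\mW$ minimize the population loss. With probability at least $1-1/n$,
\[
|T-\hat L_S(W^*)|\le C\rho\log n .
\]
\end{proposition}

So $T$ is close to the unbiased estimate that we could form if the best probe were known. The sampling noise of that estimate can be much larger than $\rho$, but it averages out across groups.

\textbf{The algorithm.} Form $\lfloor K/m\rfloor$ disjoint groups of $m$ classes. For each group and each $h$, compute
\begin{equation}\label{eq:score}
\hat V+\clip(T-\hat V),\qquad \hat V=\min_{W\in\mW}\hat L_S(W),
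\end{equation}
where $\clip$ is the projection onto $[0,m^{-1/2}]$. Return the backbone with the smallest average score.

\subsection{Finite downstream samples and infinite backbone classes}\label{sec:ext}

Suppose that the downstream probe is fitted by ERM over $\mW$ on $\tilde n$ samples per class. By Lemma~\ref{lem:opt}, its expected risk lies between $\mR(\hat h)$ and $\mR(\hat h)+C/\sqrt{\tilde n}$. The lower bounds are therefore unchanged, and the upper bounds gain a term that does not depend on the design.

The map $h\mapsto\mR(h)$ is $2B$-Lipschitz for the distance $\sup_x\|h(x)-h'(x)\|$. For an infinite $\mH$, we can run the algorithm on an $\eta$-net of size $2^p$ at an extra cost of $2B\eta$. This covers networks that depend on bounded parameters in a Lipschitz way.

\section{Related Work}

First, on the design of pre-training data, Huh et al.~\cite{huh} compared classes with samples per class experimentally. Cioba et al.~\cite{cioba} studied the allocation of data across tasks for MAML. Zhao et al.~\cite{zhao} analyzed class diversity under a singular value condition on the true head. Galanti et al.~\cite{galanti} bounded few-shot transfer to new classes through neural collapse.

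Second, on learning-to-learn~\cite{baxter}, Maurer et al.~\cite{maurer} proved dimension-free agnostic bounds of order $n^{-1/2}+K^{-1/2}$ for $K$ tasks and Lipschitz losses, against the same kind of benchmark as ours. Aliakbarpour et al.~\cite{ali} and Alon et al.~\cite{alon} showed that boundedly many samples per task can suffice under realizability. The agnostic bounds of~\cite{ali} use order $\epsilon^{-2}$ samples per task. Cai et al.~\cite{cck} give sharp rates for the different problem of estimating a shared subspace.

Third, our proofs build on several known ideas. The half-sample jackknife is due to Quenouille~\cite{quen}. Jackknife corrections for the bias caused by per-individual parameters are standard for panel data~\cite{hahn,dhaene}, and Lin et al.~\cite{lin} analyze the jackknife for well-conditioned smooth problems when $d^{3/2}\ll n$. Proposition~\ref{prop} instead allows active constraints, arbitrary covariances, any dimension and growing $m$. Boucheron and Massart~\cite{bm} showed that the empirical excess risk can concentrate on a scale smaller than its mean, an effect that we also use. Kong and Valiant~\cite{kong} showed, under distributional assumptions, that the risk of the best linear predictor can be estimated before that predictor can be learned. Our lower bound combines random sign perturbations~\cite{pan} with moment-matching priors~\cite{lns,cailow,tian}.

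The closest work is~\cite{zhang}, which posed the question, the sampling model and the invariance principle. Its theorem is an upper bound for ERM on a fixed downstream task under a transferability assumption, and our results do not contradict it. To our knowledge, the $n^{-2/3}$ rate, its dependence on $m$, and the three-phase design are new.

\section{Conclusion}

We determined the minimax trade-off between the number of classes and the number of samples per class, up to logarithmic factors. The optimal ratio is invariant until the dataset size reaches about $p\min\{m,d\}^4$. Past that point the budget should go increasingly to new classes, and a bias-corrected objective realizes the gain.

\begin{thebibliography}{99}\small
\bibitem{ali} M.~Aliakbarpour, K.~Bairaktari, G.~Brown, A.~Smith, N.~Srebro, J.~Ullman. Metalearning with very few samples per task. \emph{COLT}, 2024.
\bibitem{alon} Y.~Alon, S.~Hanneke, S.~Moran, U.~Shalit. On the ERM principle in meta-learning. arXiv:2411.17898.
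\bibitem{baxter} J.~Baxter. A model of inductive bias learning. \emph{JAIR}, 2000.
\bibitem{bm} S.~Boucheron, P.~Massart. A high-dimensional Wilks phenomenon. \emph{Probab.\ Theory Relat.\ Fields}, 2011.
\bibitem{cck} T.~Cai, A.~Chakraborty, S.~Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.
\bibitem{cailow} T.~Cai, M.~Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann.\ Statist.}, 2011.
\bibitem{cioba} A.~Cioba et al. How to distribute data across tasks for meta-learning? arXiv:2103.08463.
\bibitem{dhaene} G.~Dhaene, K.~Jochmans. Split-panel jackknife estimation of fixed-effect models. \emph{Rev.\ Econ.\ Stud.}, 2015.
\bibitem{galanti} T.~Galanti, A.~Gy\"orgy, M.~Hutter. Generalization bounds for few-shot transfer learning with pretrained classifiers. arXiv:2212.12532.
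\bibitem{hahn} J.~Hahn, W.~Newey. Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica}, 2004.
\bibitem{huh} M.~Huh, P.~Agrawal, A.~Efros. What makes ImageNet good for transfer learning? arXiv:1608.08614.
\bibitem{kong} W.~Kong, G.~Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018.
\bibitem{lns} O.~Lepski, A.~Nemirovski, V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab.\ Theory Relat.\ Fields}, 1999.
\bibitem{lin} L.~Lin, F.~Su, W.~Mou, P.~Ding, M.~Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
\bibitem{maurer} A.~Maurer, M.~Pontil, B.~Romera-Paredes. The benefit of multitask representation learning. \emph{JMLR}, 2016.
\bibitem{pan} L.~Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans.\ Inf.\ Theory}, 2008.
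\bibitem{quen} M.~Quenouille. Approximate tests of correlation in time-series. \emph{J.\ R.\ Stat.\ Soc.\ B}, 1949.
\bibitem{tal} M.~Talagrand. New concentration inequalities in product spaces. \emph{Invent.\ Math.}, 1996.
\bibitem{tian} K.~Tian, W.~Kong, G.~Valiant. Learning populations of parameters. \emph{NeurIPS}, 2017.
\bibitem{tropp} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found.\ Trends Mach.\ Learn.}, 2015.
\bibitem{zhang} J.~Zhang, B.~Wang, Z.~Hu, P.~W.~Koh, A.~Ratner. On the trade-off of intra-/inter-class diversity for supervised pre-training. \emph{NeurIPS}, 2023. arXiv:2305.12224.
\bibitem{zhao} Y.~Zhao, J.~Chen, S.~Du. Blessing of class diversity in pre-training. arXiv:2209.03447.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Limitations}

Our rates are worst-case over $\mD$, so a particular dataset may have a different optimal ratio. We ran no experiments. The results concern classes of equal size, downstream classes from the same population, norm-bounded probes, and algorithms that return a member of $\mH$. The bounds differ by logarithmic factors, and the constants can be exponential in $B$. For fixed $m$, the score~\eqref{eq:score} of one backbone requires polynomially many convex programs, but the grid is exponential in $m$, and we do not address optimization over $\mH$.

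\subsection{Proofs of Theoretical Results}

\subsubsection{Preliminaries}

\textbf{Norms.} All sums over the $m$ classes are normalized. On $\R^m$, let $\ip uv=\frac1m\sum_ju_jv_j$ and $|u|_q=(\frac1m\sum_j|u_j|^q)^{1/q}$, so that $|u|_\infty\le\sqrt m\,|u|_2$. Let $\bar u$ be the mean of the coordinates and $\Pi u=u-\bar u\mathbf 1$. On $\R^{m\times d}$, let $\ip W{W'}=\frac1m\sum_jw_j^\top w_j'$, with norm $\|W\|$. Gradients and adjoints refer to these inner products. In particular, $\nabla\tilde\ell(u,y)=\nabla A(u)-me_y$.

\textbf{Concentration.} Besides the inequalities of Hoeffding, McDiarmid and Bernstein, we use the following two results. In both, $t\ge1$ and $C$ is absolute.
\begin{itemize}[leftmargin=0.9cm]
\item[(T)] \cite[Theorem 1.4]{tal}. Let $\xi_i$ be independent, and let $Y=\sup_f\sum_if(\xi_i)$ over a countable class of functions with $|f|\le b$. If $\E\sup_f\sum_if(\xi_i)^2\le v$, then $|Y-\E Y|\le C(\sqrt{vt}+bt)$ with probability at least $1-Ce^{-t}$. Our classes are continuous in a finite-dimensional parameter, so countability is no restriction.
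\item[(M)] \cite[Theorem 7.7.1]{tropp}. Let $Y_i$ be independent centered symmetric matrices with $\|Y_i\|_{\rm op}\le b$. Suppose that $\sum_i\E Y_i^2$ has norm at most $v$ and trace at most $kv$. Then $\|\sum_iY_i\|_{\rm op}\le C(\sqrt{vt}+bt)$ with probability at least $1-8(k+1)e^{-t}$. This form follows by adding a rank-one matrix of norm $v$ to the variance bound in the cited theorem.
\end{itemize}

\begin{lemma}\label{lem:A}
The function $A$ is smooth, satisfies $A(u+b\mathbf 1)=A(u)+b$, and equals $\log(\frac1m\sum_je^{u_j})$ when $|u|_\infty\le B$. For all $u$, and all $q,q',q''\in[1,\infty]$ with $1/q+1/q'+1/q''=1$,
\begin{gather*}
c|\Pi v|_2^2\le\nabla^2A(u)[v,v]\le C|\Pi v|_2^2,\\
|\nabla^3A(u)[v,v',v'']|\le C|v|_q|v'|_{q'}|v''|_{q''},\qquad
|\nabla^4A(u)[v,v,v,v]|\le C|v|_4^4 .
\end{gather*}
\end{lemma}

\begin{proof}
The minimizer $b(u)$ is the unique solution of $\avg_j\varphi'(u_j-b)=1$, and it is smooth by the implicit function theorem. If $|u|_\infty\le B$, the solution is $\log\avg_je^{u_j}\in[-B,B]$. This and the definition give the first sentence.

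Evaluate all derivatives of $\varphi$ at $u_j-b(u)$, and put $v_j^\circ=v_j-\sum_k\varphi_k''v_k/\sum_k\varphi_k''$. This is the derivative of $u_j-b(u)$ in the direction $v$. We have $\sum_j\varphi''_jv_j^\circ=0$ and $v^\circ=(\Pi v)^\circ$, and also $|v^\circ|_2\ge|\Pi v|_2$ and $|v^\circ|_q\le C|v|_q$. Differentiating $\nabla A[v]=\avg_j\varphi'_jv_j$ repeatedly gives
\begin{gather*}
\nabla^2A[v,v]=\avg_j\varphi_j''(v_j^\circ)^2,\qquad
\nabla^3A[v,v,v]=\avg_j\varphi_j'''(v_j^\circ)^3,\\
\nabla^4A[v,v,v,v]=\avg_j\varphi_j''''(v_j^\circ)^4-3\big(\avg_j\varphi_j'''(v_j^\circ)^2\big)^2\big/\avg_j\varphi_j''.
\end{gather*}
Polarization and H\"older's inequality finish the proof.
\end{proof}

\textbf{One task.} Fix $h$ and $m$ classes. Write the $mn$ samples as $(z_i,y_i)$ with $z_i=h(x_i)$. The $z_i$ are independent and the $y_i$ are deterministic. Put
\[
\hat L=\hat L_S,\quad L=\E\hat L,\quad V=\min_{\mW}L=L(W^*),\quad \hat\Sigma=\avg_iz_iz_i^\top,\quad\Sigma=\E\hat\Sigma .
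\]
Define $X_i:\R^{m\times d}\to\R^m$ by $X_i\delta=\Pi(\delta z_i)$. Let $\|\delta\|_{\hat\Sigma}^2=\avg_i|X_i\delta|_2^2$, and let $\|\delta\|_\Sigma^2$ be its expectation for fixed $\delta$. By Lemma~\ref{lem:A}, $\tilde\ell(u+\delta z_i,y)=\tilde\ell(u+X_i\delta,y)$. Since $|\nabla A(W^*z_i)|_\infty\le e^{2B}$,
\begin{equation}\label{eq:res}
|\nabla\tilde\ell(W^*z_i,y_i)|_2\le C\sqrt m .
\end{equation}

\begin{lemma}\label{lem:opt}
Let $\hat W$ minimize $\hat L$ over $\mW$, and let $\Gamma=\hat L(W^*)-\hat V\ge0$. For all $m,n,d$,
\[
\E\Gamma^2\le C/n,\qquad \E\Gamma\le Cd/n,\qquad \E L(\hat W)-V\le C/\sqrt n .
\]
\end{lemma}

\begin{proof}
Let $\delta=\hat W-W^*$ and $\xi=\nabla\hat L(W^*)-\nabla L(W^*)$. Then $\|\delta\|\le2B$. By independence and~\eqref{eq:res}, $\E\|\xi Q\|^2\le C\tr(Q\Sigma Q)/n$ for every symmetric $d\times d$ matrix $Q$. Lemma~\ref{lem:A} gives
\begin{equation}\label{eq:basic}
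\Gamma+\ip{\nabla L(W^*)}\delta+c\|\delta\|_{\hat\Sigma}^2\le-\ip\xi\delta\le2B\|\xi\|,
\end{equation}
and all three terms on the left are nonnegative. This proves the first claim. The third follows from~\eqref{eq:basic}, from $\E\|\hat\Sigma-\Sigma\|_F^2\le1/(mn)$, and from
\[
L(\hat W)-V\le\ip{\nabla L(W^*)}\delta+C\|\delta\|_{\hat\Sigma}^2+C\|\hat\Sigma-\Sigma\|_F .
\]
For the second claim, let $Y=\Sigma^{-1/2}(\hat\Sigma-\Sigma)$, using the pseudo-inverse. Then $\E\|Y\|_F^2\le d/(mn)$ and $\|\delta\|_{\hat\Sigma}^2\ge\|\delta\|_\Sigma^2-2B\|Y\|_F\|\delta\|_\Sigma$. The rows of $\xi$ sum to zero and lie in the range of $\Sigma$, so $|\ip\xi\delta|\le\|\xi\Sigma^{-1/2}\|\,\|\delta\|_\Sigma$. Insert both bounds in~\eqref{eq:basic} and maximize over $\|\delta\|_\Sigma$. This gives $\Gamma\le C(\|\xi\Sigma^{-1/2}\|^2+\|Y\|_F^2)$, whose expectation is at most $Cd/n$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop}}\label{app:prop}

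Let $s_0=\min\{d,(n^2/m)^{1/3}\}$. The hypothesis on $m$ gives $m\le s_0$ and $\rho=\sqrt{ms_0}/n$. For a small $\varepsilon\in(0,1)$ and a large $a\ge1$, both depending only on $B$, set
\[
t=am\log n,\qquad s=as_0\log n,\qquad \lambda=\frac{\sqrt{ts}}{\varepsilon n}=\frac a\varepsilon\,\rho\log n .
\]
Thus $C_1=a/\varepsilon$. In this proof, the constants $c,C$ do not depend on $a$ or $\varepsilon$. Choose $n_0$ so large that $\lambda\le1$ and $s\le n$. We have $\lambda\ge\rho$, and either $s_0=d$ or $s_0=1/\rho$. Therefore
\begin{equation}\label{eq:par}
\tr\big(\Sigma(\Sigma+\lambda I)^{-1}\big)\le\min\{d,1/\lambda\}\le s,\qquad
\frac1{n\lambda}\le\frac t{n\lambda}\le\varepsilon,\qquad
\frac{ts}{n^2\lambda}=\varepsilon^2\lambda .
\end{equation}
Call an event \emph{likely} if it fails with probability at most $Cn^Ce^{-t}$.

\medskip\noindent\textbf{Step I. The population dual.}
Let $L_\Lambda(W)=L(W)+\frac1{2m}\sum_j\lambda_j(\|w_j\|^2-B^2)$, define $\hat L_\Lambda$ in the same way, and put $\Delta(\Lambda)=V-\min_WL_\Lambda(W)$.

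By the Karush--Kuhn--Tucker conditions, there is $\Lambda^*\ge0$ with $\min L_{\Lambda^*}=V$ and $\nabla L(W^*)_j=-\lambda_j^*w_j^*$, where $\lambda_j^*=0$ unless $\|w_j^*\|=B$. Each row of $\nabla L(W^*)$ has norm at most $e^{2B}+1$, so $\lambda_j^*\le C_2$. Choose $\Lambda^\circ\in\mG$ with $\lambda_j^*\le\lambda_j^\circ\le\lambda_j^*+\lambda$. Then $L_{\Lambda^\circ}\ge L_{\Lambda^*}-\lambda B^2/2$, and hence
\begin{equation}\label{eq:round}
\Delta(\Lambda^\circ)\le\lambda B^2/2 .
\end{equation}

Now fix any $\Lambda\in\mG$, and let $W_\Lambda$ minimize $L_\Lambda$. Regard $\Lambda$ also as the operator that multiplies row $j$ by $\lambda_j$. Define
\[
\hat M=\avg_iX_i^*X_i+\Lambda,\qquad M=\E\hat M,\qquad \|\delta\|_M^2=\ip\delta{M\delta},
\]
and let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_M$. Since every $\lambda_j\ge\lambda$, Cauchy--Schwarz applied to the centered rows of $\delta$ gives
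\begin{equation}\label{eq:lev}
|X_i\delta|_2^2\le z_i^\top(\Sigma+\lambda I)^{-1}z_i\,\|\delta\|_M^2\le\|\delta\|_M^2/\lambda .
\end{equation}
Feasibility of $W^*$ gives $L_\Lambda(W^*)\le V$, so $\Delta(\Lambda)\ge L_\Lambda(W^*)-L_\Lambda(W_\Lambda)\ge c\|W_\Lambda-W^*\|_M^2$. Hence
\begin{equation}\label{eq:kappa}
\|W_\Lambda-W^*\|_M^2\le C\kappa\lambda,\qquad\text{where }\kappa=1+\Delta(\Lambda)/\lambda\ge1 .
\end{equation}
A poor multiplier can make $W_\Lambda$ very large. We will bound every error by a small multiple of $\kappa\lambda$, so that it is absorbed by the duality gap of that multiplier.

Put $U_S=\hat L_\Lambda(W_\Lambda)-\hat D_S(\Lambda)\ge0$ and $Z=(\hat L-L)(W_\Lambda)-(\hat L-L)(W^*)$. Since $\hat L_S=(\hat L_{S'}+\hat L_{S''})/2$,
\begin{equation}\label{eq:dec}
J(\Lambda)-\hat L(W^*)=-\Delta(\Lambda)+Z-\big(2U_S-\tfrac12U_{S'}-\tfrac12U_{S''}\big).
\end{equation}
Steps II--VI show that, for some deterministic $\tau=\tau(\Lambda)$, it is likely that
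\begin{equation}\label{eq:goal}
|U_S-\tau/n|\le C\varepsilon\kappa\lambda .
\end{equation}

\medskip\noindent\textbf{Step II. Bound the Hessian and the gradient.}
Let $u_i=W_\Lambda z_i$ and $H_i=X_i^*\nabla^2A(u_i)X_i$. Put $\hat H=\avg_iH_i+\Lambda$ and $H=\E\hat H$, so that $cM\preceq H\preceq CM$. The operators $M^{-1/2}H_iM^{-1/2}$ are positive semidefinite, have rank at most $m$, and have norm at most $C/\lambda$ by~\eqref{eq:lev}. Their average expectation is at most $CI$. The same holds with $X_i^*X_i$ in place of $H_i$. Apply (M) with $b=v=C/(mn\lambda)$ and $k=Cm/\lambda\le Cn^2$. For small $\varepsilon$, it is likely that
\begin{equation}\label{eq:hess}
\|M^{-1/2}(\hat H-H)M^{-1/2}\|_{\rm op}^2\le\frac{Ct}{n\lambda},\qquad \tfrac12M\preceq\hat M\preceq2M .
\end{equation}
Since always $\hat M\preceq(1+n)M$, for large $a$ we also have
\begin{equation}\label{eq:EM}
\E\sup_{\|\delta\|_M\le1}\avg_i|X_i\delta|_2^2\le3 .
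\end{equation}

Let $\gamma_i=\nabla\tilde\ell(u_i,y_i)$ and $g_i=X_i^*\gamma_i$. As $\nabla L_\Lambda(W_\Lambda)=0$, the empirical gradient is
\[
g=\nabla\hat L_\Lambda(W_\Lambda)=\avg_i(g_i-\E g_i).
\]
By~\eqref{eq:res}, Lemma~\ref{lem:A}, \eqref{eq:lev} and~\eqref{eq:kappa},
\begin{equation}\label{eq:gam}
|\gamma_i|_2^2\le Cm+C|X_i(W_\Lambda-W^*)|_2^2\le C\kappa m .
\end{equation}
It follows that, for every fixed $\delta$,
\begin{equation}\label{eq:g}
\|g_i\|_*\le C\sqrt{\frac{\kappa m}\lambda},\qquad
\E\ip g\delta^2\le\frac{C\kappa}n\|\delta\|_M^2,\qquad
\E\|g\|_*^2\le\frac{C(s+\kappa)}n .
\end{equation}
For the last bound we used the first inequalities in~\eqref{eq:lev} and~\eqref{eq:gam}, together with~\eqref{eq:par}:
\[
\E\|g\|_*^2\le\frac1{mn}\avg_i\E\big[|\gamma_i|_2^2\,z_i^\top(\Sigma+\lambda I)^{-1}z_i\big]\le\frac C{mn}\Big(ms+\frac{\|W_\Lambda-W^*\|_M^2}\lambda\Big).
\]
Apply (T) to $\|g\|_*=\sup_{\|\delta\|_M\le1}\ip g\delta$. By~\eqref{eq:EM}--\eqref{eq:g}, we may take $b=C\sqrt{\kappa m/\lambda}/(mn)$ and $v=C\kappa/n$. So it is likely that $\|g\|_*^2\le C(s+\kappa t)/n$.

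Let $W_\Lambda+\hat\delta$ minimize $\hat L_\Lambda$. On~\eqref{eq:hess}, this function is $c$-strongly convex for $\|\cdot\|_M$ on the whole space. Thus it is likely that
\begin{equation}\label{eq:first}
U_S+\|\hat\delta\|_M^2\le C\|g\|_*^2\le C(s+\kappa t)/n .
\end{equation}

\medskip\noindent\textbf{Step III. Multipliers with a large gap.}
If $\kappa t\ge s$, then~\eqref{eq:first} and~\eqref{eq:par} give~\eqref{eq:goal} with $\tau=0$. In Steps IV--VI we assume that $\kappa t<s$. Then $\kappa\le s\le n$, and the right side of~\eqref{eq:first} is at most $R^2:=Cs/n\le C$.

\medskip\noindent\textbf{Step IV. Compare with one Newton step.}
Define
\[
\eta_k=-\frac{H^{-1}(g_k-\E g_k)}{mn},\qquad \delta_1=\sum_k\eta_k=-H^{-1}g,\qquad v_i=X_i\delta_1 .
\]
The $\eta_k$ are independent and centered. By~\eqref{eq:lev}, each functional $\delta\mapsto(X_i\delta)_j$ has dual norm at most $\sqrt{m/\lambda}$. So~\eqref{eq:g} gives
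\begin{equation}\label{eq:coord}
|X_i\eta_k|_\infty\le\beta:=\frac{C\sqrt\kappa}{n\lambda}\quad\text{for all }i,k,\qquad
\sum_{k\ne i}\E\big[(X_i\eta_k)_j^2\mid z_i\big]\le\frac{C\kappa m}{n\lambda}.
\end{equation}
Use Bernstein's inequality conditionally on $z_i$, and a union bound over $i$ and $j$. It is likely that
\begin{equation}\label{eq:sup}
\max_i|v_i|_\infty^2\le\frac{C\kappa mt}{n\lambda}\le C\kappa m .
\end{equation}
Let $\Omega$ be the likely event on which~\eqref{eq:hess}, \eqref{eq:first} and~\eqref{eq:sup} all hold.

Taylor's formula and Lemma~\ref{lem:A} with exponents $(4,4,2)$ give
\[
\nabla\hat L_\Lambda(W_\Lambda+\delta_1)=(\hat H-H)\delta_1+\avg_iX_i^*\varrho_i,\qquad |\varrho_i|_2\le C|v_i|_4^2 .
\]
On $\Omega$, the squared dual norm of the first term is at most $CtR^2/(n\lambda)\le C\varepsilon^2\lambda$. That of the second is at most $2\avg_i|\varrho_i|_2^2$, by Cauchy--Schwarz and $\hat M\preceq2M$. Let $U_1=\hat L_\Lambda(W_\Lambda)-\hat L_\Lambda(W_\Lambda+\delta_1)$. By strong convexity,
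\begin{equation}\label{eq:newton}
|U_S-U_1|+\|\hat\delta-\delta_1\|_M^2\le C\varepsilon^2\lambda+C\avg_i|v_i|_4^4\qquad\text{on }\Omega .
\end{equation}
On $\Omega$ we also have $\avg_i|v_i|_4^4\le2\|\delta_1\|_M^2\max_i|v_i|_\infty^2\le C\kappa m\,ts/(n^2\lambda)\le C\kappa m\lambda$. Combining this with~\eqref{eq:lev}, \eqref{eq:sup} and~\eqref{eq:newton} yields
\begin{equation}\label{eq:logit}
\max_i|X_i\hat\delta|_2\le C\sqrt{\kappa m}\qquad\text{on }\Omega .
\end{equation}

\medskip\noindent\textbf{Step V. Compute the mean of $U_1$.}
Let $\psi_i(v)=A(u_i+v)-A(u_i)-\ip{\nabla A(u_i)}v$. Then
\[
F(\delta):=\hat L_\Lambda(W_\Lambda+\delta)-\hat L_\Lambda(W_\Lambda)=\ip g\delta+\avg_i\psi_i(X_i\delta)+\tfrac12\ip\delta{\Lambda\delta}.
\]
A fourth-order expansion of $U_1=-F(\delta_1)$ gives
\begin{equation}\label{eq:exp}
U_1=\tfrac12\ip g{H^{-1}g}-\tfrac12\ip{\delta_1}{(\hat H-H)\delta_1}-\tfrac16\avg_i\nabla^3A(u_i)[v_i,v_i,v_i]+O\big(\avg_i|v_i|_4^4\big).
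\end{equation}
The first term has mean $\tau/n$. Here $\tau$ depends on the classes and on $\Lambda$ but not on the sample size, because $g$ is an average of $n$ i.i.d.\ centered vectors, each built from one sample per class.

By~\eqref{eq:g}, $\sum_k\E\|\eta_k\|_M^2=\E\|\delta_1\|_M^2\le Cs/n$. Given $z_i$, the vector $v_i$ is the constant $X_i\eta_i$ plus a sum of independent centered vectors. So
\[
\avg_i\E|v_i|_2^2=\avg_i\sum_k\E|X_i\eta_k|_2^2\le\Big(1+\frac1{mn\lambda}\Big)\sum_k\E\|\eta_k\|_M^2\le\frac{Cs}n,
\]
where we used independence for $k\ne i$ and~\eqref{eq:lev} for $k=i$. We now bound the means of the other three terms in~\eqref{eq:exp}.
\begin{itemize}[leftmargin=0.5cm]
\item \emph{Quadratic term.} The expectation $\E\ip{\eta_k}{(H_i-\E H_i)\eta_l}$ vanishes unless $i=k=l$. By~\eqref{eq:lev}, the mean of this term is at most $Cs/(mn^2\lambda)$ in absolute value.
\item \emph{Cubic term.} Expand $v_i=\sum_kX_i\eta_k$ and condition on $z_i$. Up to order, the only index triples that survive are $(i,i,i)$, $(i,k,k)$ and $(k,k,k)$. Lemma~\ref{lem:A} with exponents $(\infty,2,2)$ bounds their sum by $C\beta\,\E[|v_i|_2^2\mid z_i]$. The mean is therefore at most $C\sqrt\kappa\,s/(n^2\lambda)$ in absolute value.
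\item \emph{Quartic term.} A centered independent sum with variance $\sigma^2$ and summands bounded by $\beta$ has fourth moment at most $(3\sigma^2+\beta^2)\sigma^2$. By~\eqref{eq:coord}, $\E[v_{ij}^4\mid z_i]\le C\frac{\kappa m}{n\lambda}\E[v_{ij}^2\mid z_i]$. Thus $\E\avg_i|v_i|_4^4\le C\kappa ms/(n^2\lambda)$.
\end{itemize}
Since $m\le t$, \eqref{eq:par} gives
\begin{equation}\label{eq:mean}
|\E U_1-\tau/n|+\E\avg_i|v_i|_4^4\le C\varepsilon^2\kappa\lambda .
\end{equation}

\medskip\noindent\textbf{Step VI. Show that $U_S$ concentrates.}
Let $\tilde\psi_i(v)=\min_{v'}\{\psi_i(v')+b_0|v-v'|_2\}$. This function is convex and $b_0$-Lipschitz, and it vanishes at $0$. It equals $\psi_i$ wherever $|\nabla\psi_i|_2\le b_0$. Since $|\nabla\psi_i(v)|_2\le C|v|_2$, by~\eqref{eq:logit} we can choose $b_0=C\sqrt{\kappa m}$ so that, on $\Omega$, every $\tilde\psi_i$ equals $\psi_i$ in a neighborhood of $X_i\hat\delta$.

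Define $\tilde F$ like $F$, with $\tilde\psi_i$ in place of $\psi_i$, and let $\tilde U=\sup_{\|\delta\|_M\le R}(-\tilde F(\delta))$. On $\Omega$, the point $\hat\delta$ is a local minimizer of the convex function $\tilde F$, hence a global one, and $\|\hat\delta\|_M\le R$. So $\tilde U=U_S$ on $\Omega$.

We can write $-\tilde F(\delta)=\sum_if_\delta(z_i,y_i)$, where for $\|\delta\|_M\le R$,
\[
mn\,|f_\delta(z_i,y_i)|=\big|\ip{g_i-\E g_i}\delta+\tilde\psi_i(X_i\delta)+\tfrac12\ip\delta{\Lambda\delta}\big|
\le C\sqrt{\kappa m}\,\big(|X_i\delta|_2+\E|X_i\delta|_2\big)+CR .
\]
By~\eqref{eq:lev} and~\eqref{eq:EM}, (T) applies with $b=CR\sqrt{\kappa m/\lambda}/(mn)$ and $v=C\kappa R^2/n$. Since $t\le n\lambda$, it is likely that
\[
|\tilde U-\E\tilde U|\le C\sqrt{\kappa ts}/n\le C\varepsilon\kappa\lambda .
\]
Because $\kappa$, $m$ and $1/\lambda$ are at most $n$, both $|\tilde U|$ and $|U_1|$ are always at most $Cn^C$. By~\eqref{eq:newton} and~\eqref{eq:mean},
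\[
|\E\tilde U-\E U_1|\le C\varepsilon^2\kappa\lambda+Cn^Ce^{-t}.
\]
For large $a$, the last term is at most $1/n\le\varepsilon\lambda$. Together with~\eqref{eq:mean}, this proves~\eqref{eq:goal}.

\medskip\noindent\textbf{Step VII. Combine the bounds.}
Steps II--VI apply equally to $S'$ and $S''$, with the same $t,s,\lambda,\kappa$ and $\tau$; halving the sample size changes only the constants. So it is likely that $U_{S'}$ and $U_{S''}$ are within $C\varepsilon\kappa\lambda$ of $2\tau/n$. The terms in $\tau$ then cancel in~\eqref{eq:dec}.

It remains to bound $Z$. The gradient bound~\eqref{eq:gam} holds along the segment from $W^*$ to $W_\Lambda$, so
\[
|\tilde\ell(W_\Lambda z_i,y_i)-\tilde\ell(W^*z_i,y_i)|\le C\sqrt{\kappa m}\,|X_i(W_\Lambda-W^*)|_2\le C\kappa\sqrt m .
\]
By~\eqref{eq:kappa}, $\operatorname{Var}Z\le C\kappa^2\lambda/n$. By Bernstein's inequality, it is likely that $|Z|\le C\kappa\sqrt{\lambda t/n}+C\kappa t/n\le C\sqrt\varepsilon\,\kappa\lambda$.

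Fix $\varepsilon$ so small that the errors in~\eqref{eq:dec} total at most $\kappa\lambda/2$. We have $|\mG|\le n^{Cm}$ and $e^{-t}=n^{-am}$. So for large $a$, with probability at least $1-1/n$,
\[
\big|J(\Lambda)-\hat L(W^*)+\Delta(\Lambda)\big|\le\tfrac12\big(\lambda+\Delta(\Lambda)\big)\qquad\text{for all }\Lambda\in\mG .
\]
As $\Delta\ge0$, this gives $T-\hat L(W^*)\le\lambda/2$. Taking $\Lambda=\Lambda^\circ$ and using~\eqref{eq:round} gives $T-\hat L(W^*)\ge-C\lambda$. \qed

\subsubsection{Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:erm}}\label{app:upper}

\noindent\textbf{Step I. Bound the fluctuations.}
The groups contain at least $K/2$ classes in total, and $|\ell|\le2B$ for probes in $\mW$. So replacing all the samples of one class changes the group average of $\hat V$ by at most $C/K$. By McDiarmid's inequality, this average is sub-Gaussian with variance proxy $C/K$. The clipped terms in~\eqref{eq:score} are independent across groups and lie in $[0,m^{-1/2}]$. By Hoeffding's inequality, their average is also sub-Gaussian with variance proxy $C/K$.

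Consider either $\hat V$ or~\eqref{eq:score} as the score, and suppose that its expectation is within $b$ of $\mR(h)$ for every $h$. The sub-Gaussian maximal inequality then gives $\E\mE(\hat h)\le2b+C\sqrt{p/K}$.

\medskip\noindent\textbf{Step II. Bound the bias.}
Averaging over classes and samples, $\E\hat L(W^*)=\mR(h)$. For ERM, Lemma~\ref{lem:opt} gives $b\le C\rho_0$. This proves the upper bound of Theorem~\ref{thm:erm}. It also proves that of Theorem~\ref{thm:main} when $m\ge\min\{d,\sqrt n\}$, since then $r\ge\sqrt n$ or $r=d$, and in both cases $\rho=\rho_0$.

In the remaining case we may assume that $n$ is even and $n\ge n_0$, since $\mE\le4B$ and $\rho\ge1/n$. The score~\eqref{eq:score} minus $\hat L(W^*)$ equals $\clip(T-\hat V)-\Gamma$. By Proposition~\ref{prop} and Lemma~\ref{lem:opt},
\begin{align*}
\E|\clip(T-\hat V)-\Gamma|&\le\E\min\{|T-\hat L(W^*)|,1\}+\E(\Gamma-m^{-1/2})_+\\
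&\le C\rho\log n+\frac1n+\sqrt m\,\E\Gamma^2\ \le\ C\rho\log n,
\end{align*}
where the last step uses $\sqrt m/n\le\rho$. \qed

\subsubsection{Proof of the lower bound in Theorem~\ref{thm:main}}\label{app:lower}

We prove the two terms with separate instances. Every instance with $|\mH|\le2^p$ embeds, through $x\mapsto(h(x))_{h\in\mH}$ with repetitions if needed, into the class of the $2^p$ projections on a product of unit balls. That single class therefore satisfies both lower bounds for all $K$ and $n$, and hence also their average.

Call $\Phi=-V\ge0$ the \emph{gain} of a task, so that $\mR(h)=-\E\Phi$. Let $\mu_j$ be the mean feature of class $j$, and let $\bar w$ be the average row of $W$. Lemma~\ref{lem:A} gives $0\le A(u)-\bar u\le C|u|_2^2$. So for every $W\in\mW$,
\begin{equation}\label{eq:gain}
\avg_j(w_j-\bar w)^\top\mu_j-C\avg_{j,y}\E_{x\sim\mP_y}(w_j^\top h(x))^2\ \le\ \Phi\ \le\ 2B\avg_j\|\mu_j\| .
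\end{equation}

\medskip\noindent\textbf{Step I. Construct two priors.}
Let $q$ be the least integer with $(q+1)!\ge4K^2$. Then $q(1+\log q)\le C\log(eK)$. We construct distributions $\nu_0,\nu_1$ on $[0,1]$ with the same first $q$ moments and with
\begin{equation}\label{eq:prior}
\E_{\nu_1}\sqrt\theta\ge16\,\E_{\nu_0}\sqrt\theta,\qquad \E_{\nu_1}\sqrt\theta\ge c/\log(eK).
\end{equation}
Let $\eta=1/(32(1+\log q))$, $\theta_*=(\eta/q)^2$, and $\theta_j=(j/q)^2$ for $0\le j\le q$. By Lagrange interpolation, $f(\theta_*)=\sum_jl_jf(\theta_j)$ for every polynomial $f$ of degree at most $q$, where $l_j=\prod_{0\le i\le q,\,i\ne j}\frac{\eta^2-i^2}{j^2-i^2}$. Here $l_0>0$, and for $j\ge1$,
\[
|l_j|\le\frac{2\eta^2}{j^2}\cdot\frac{(q!)^2}{(q-j)!\,(q+j)!}\le\frac{2\eta^2}{j^2}.
\]
The positive and negative parts of the signed measure $\delta_{\theta_*}-\sum_jl_j\delta_{\theta_j}$ have a common mass $z\in[1,2]$. Let $\nu_1$ and $\nu_0$ be these parts divided by $z$. Then $\E_{\nu_1}\sqrt\theta\ge\eta/(qz)$ and $\E_{\nu_0}\sqrt\theta\le2\eta^2(1+\log q)/(qz)=\eta/(16qz)$. This proves~\eqref{eq:prior}.

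\medskip\noindent\textbf{Step II. Construct two populations of classes.}
Let
\[
k=\max\big\{1,\lfloor\min\{d/r,(n/r^2)^{2/3}\}\rfloor\big\},
\]
and take orthonormal vectors $e_{I,l}\in\R^d$ for $I\in[r]$ and $l\in[k]$. A scale $\sigma\in(0,1]$ is chosen below. Given a prior $\nu$, generate a class by drawing independently a uniform $I\in[r]$, a uniform $\omega\in\{\pm1\}^k$, and $\theta\sim\nu$. Its amplitude is $\alpha=(\theta\sqrt k/n)^{1/2}\le1$. A sample from the class has feature $\sigma\zeta e_{I,l}$, where $l$ is uniform and $\zeta\in\{\pm1\}$ has conditional mean $\alpha\omega_l$. Thus $\|\mu\|=\sigma\alpha/\sqrt k$.

Let $\alpha_1=\E_{\nu_1}\alpha$. Under $\nu_0$, \eqref{eq:gain} and~\eqref{eq:prior} give $\E\Phi\le B\sigma\alpha_1/(8\sqrt k)$. Under $\nu_1$, give each class the row $Bk^{-1/2}\sum_l\omega_le_{I,l}$. Then $\E w_j^\top\mu_j=B\sigma\alpha_1/\sqrt k$, and $\E w_i^\top\mu_j=0$ for $i\ne j$. A uniformly random pair $(j,y)$ shares a block with probability at most $1/m+1/r\le2/r$. So
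\[
\E\Phi\ge\Big(1-\frac1m\Big)\frac{B\sigma\alpha_1}{\sqrt k}-\frac{C\sigma^2}{kr}\ge\frac{B\sigma\alpha_1}{4\sqrt k}
\qquad\text{for }\sigma=\min\{1,c\,\alpha_1r\sqrt k\}.
\]
The two expected gains therefore differ by at least
\begin{equation}\label{eq:gap}
c\min\Big\{\frac{\alpha_1}{\sqrt k},\ r\alpha_1^2\Big\}\ge\frac c{\log^2(eK)}\min\Big\{\frac1{k^{1/4}\sqrt n},\ \frac{r\sqrt k}n\Big\}\ge\frac{c\rho}{\log^2(eK)} .
\end{equation}
For the last inequality, if $r>\sqrt n$, then $k=1$ and the minimum is $n^{-1/2}$. Otherwise $k\le(n/r^2)^{2/3}$, so the minimum is $r\sqrt k/n\ge2^{-1/2}\min\{\sqrt{rd}/n,\ r^{1/3}n^{-2/3}\}$.

\medskip\noindent\textbf{Step III. Show that the populations are indistinguishable.}
Consider the $n$ samples of one class, and take the law with $\alpha=0$ as reference. Given $(\theta,\omega)$, the likelihood ratio is $\prod_{i=1}^n(1+\alpha\omega_{l_i}\zeta_i)$. The $L^2$ inner product of two such ratios is $(1+\alpha\alpha'\omega^\top\omega'/k)^n$. Averaging over independent $\omega,\omega'$ gives $\sum_jc_j(\theta\theta')^j$, where
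\[
0\le c_j=\binom n{2j}\Big(\frac k{n^2}\Big)^j\,\E\Big(\frac{\omega^\top\omega'}k\Big)^{2j}\le\frac{(2j-1)!!}{(2j)!}=\frac1{2^jj!}.
\]
Here we bounded the moments of a Rademacher sum by Gaussian moments. The squared $L^2$ distance between the likelihood ratios of the two mixtures is thus
\[
\sum_{j>q}c_j\big(\E_{\nu_1}\theta^j-\E_{\nu_0}\theta^j\big)^2\le\frac1{(q+1)!}\le\frac1{4K^2}.
\]
So the mixtures are at total variation distance at most $1/(4K)$.

Let $\mX$ be a product of two unit balls, and let $\mH$ consist of the two projections. Under $\mD$, generate the two coordinates independently, with priors $(\nu_0,\nu_1)$. Under $\mD'$, use $(\nu_1,\nu_0)$. The two datasets are at total variation distance at most $2K/(4K)=1/2$. Every algorithm therefore selects the worse backbone with probability at least $1/4$ under one of them. By~\eqref{eq:gap}, its expected excess risk is at least $c\rho/\log^2(eK)$.

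\medskip\noindent\textbf{Step IV. Obtain the term $\sqrt{p/K}$.}
Suppose that class $j$ has the constant scalar feature $\sigma s_j$, where $\sigma$ is now a small constant. Let the $s_j\in\{-1,0,1\}$ be i.i.d.\ and symmetric with $\Pr(s_j\ne0)=\pi$, and let $\phi(\pi)$ be the expected gain. We claim that $\phi'\ge c$ on $[0,1/4]$. The gain is
\[
\Phi(s)=\max_{w\in[-B,B]^m}\Big\{\sigma\avg_j(w_j-\bar w)s_j-\avg_jA_0(\sigma s_jw)\Big\},\qquad A_0(u)=A(u)-\bar u .
\]
Also $\phi'(\pi)=m\,\E[\Phi(\zeta,s_2,\dots,s_m)-\Phi(0,s_2,\dots,s_m)]$, where $\zeta$ is an independent uniform sign.

Take a maximizer $w$ for $s_1=0$, and replace $(s_1,w_1)$ by $(\zeta,B\zeta)$. Averaged over $\zeta$, the linear part increases by
\[
\frac\sigma m\Big(B-\frac Bm+\frac{w_1}m\sum_{j\ge2}s_j\Big),
\]
whose expectation is at least $\sigma B(1/2-\pi)/m\ge\sigma B/(4m)$. In the nonlinear part, the term $j=1$ contributes at most $C\sigma^2/m$. The other terms together change by at most $C\sigma^2/m$, because $|\partial A_0/\partial u_1|\le(e^{2\sigma B}-1)/m$ when $|u|_\infty\le\sigma B$. So $\phi'\ge\sigma B/4-C\sigma^2\ge c$ for a small constant $\sigma$.

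Now let $\mX=[p]\times\{\pm1\}\times\{-1,0,1\}$ and $\gamma=\frac18\min\{1,\sqrt{p/K}\}$. For $\omega\in\{\pm1\}^p$, let $h_\omega(l,b,s)=\sigma s\,\mathbf 1\{b=\omega_l\}\,e_1$. Under $\mD_\omega$, a class is a point mass at a random $(l,b,s)$. Here $l$ is uniform, $\Pr(b=\omega_l\mid l)=1/2+\gamma$, and $s$ is independent with $\Pr(s=1)=\Pr(s=-1)=1/8$.

If $\omega'$ differs from $\omega$ in $j$ places, then $h_{\omega'}$ has $\pi=\frac14(\frac12+\gamma-2\gamma j/p)$ under $\mD_\omega$. By the claim, $\mE(h_{\omega'})\ge c\gamma j/p$. For neighboring $\omega$, the Kullback--Leibler divergence between the datasets is at most $16\gamma^2K/p\le1/4$. By Pinsker's inequality and Assouad's lemma, every algorithm has $\E j\ge p/4$ for some $\omega$. Its expected excess risk is then at least $c\gamma$. \qed

\subsubsection{Proof of the lower bound in Theorem~\ref{thm:erm}}\label{app:erm}

The term $\sqrt{p/K}$ was just proved for every algorithm. For the other term, let $k=\min\{d,\lfloor\sqrt n\rfloor\}$ and $\sigma=c_0k/\sqrt n$, with $c_0$ small. Take $\mH=\{h_0,h_1\}$. In every class, $h_0(x)$ is uniform on $\{\pm\sigma e_l:l\le k\}$. The feature $h_1(x)$ is constant on each class and equals $\pm\alpha e_1$, with a uniform sign and $\alpha=\sigma/(32\sqrt n)$. By~\eqref{eq:gain}, $h_0$ has gain zero, and $h_1$ has expected gain at least $B\alpha/2-C\alpha^2\ge B\alpha/4$. So $\mE(h_0)\ge ck/n\ge c\rho_0$.

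Now apply~\eqref{eq:gain} to the empirical distributions of a group of $m'$ classes. The empirical gain of $h_1$ is at most $2B\alpha=B\sigma/(16\sqrt n)$. For $h_0$, let $\hat\mu_j$ be the empirical means and take $w_j=B\operatorname{sign}(\hat\mu_j)/\sqrt k$ coordinatewise. Each coordinate of $n\hat\mu_j/\sigma$ has second moment $n/k\ge1$ and fourth moment at most $4(n/k)^2$. By H\"older's inequality, its mean absolute value is at least $\frac12\sqrt{n/k}$. Hence $\E w_j^\top\hat\mu_j\ge B\sigma/(2\sqrt n)$, while $\E w_i^\top\hat\mu_j=0$ for $i\ne j$. The empirical gain $\hat\Phi\ge0$ of $h_0$, averaged over the groups, therefore satisfies
\[
\E\hat\Phi\ge\frac{B\sigma}{4\sqrt n}-\frac{C\sigma^2}k\ge\frac{B\sigma}{8\sqrt n},\qquad \E\hat\Phi^2\le\frac{4B^2\sigma^2}n .
\]
By the Paley--Zygmund inequality, $\hat\Phi>B\sigma/(16\sqrt n)$ with probability at least $2^{-10}$. On this event, ERM selects $h_0$. \qed

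\subsubsection{Proof of Corollary~\ref{cor:design}}\label{app:cor}

The three terms of $\rho(n)$ meet the increasing function $\sqrt{n/x}$ at the three terms of $\bar n$. So $\rho(\bar n)=\sqrt{\bar n/x}=\sqrt{p/\bar K}=:\bar\epsilon$. We also have $\bar n\ge1$, $\bar K\ge\max\{m,p\}$, and $\bar\epsilon\le x^{-1/4}\le N^{-1/400}$. By Theorem~\ref{thm:main}, the design $(\lfloor\bar K\rfloor,\lfloor\bar n\rfloor)$ has minimax risk $\tilde O(\bar\epsilon)$.

Since $\sqrt n\,\rho(n)$ is nonincreasing, the lower bound of Theorem~\ref{thm:main} gives, for $Kn\le N$,
\[
\mathfrak M(K,n)\ge c\min\Big\{1,\ \bar\epsilon\sqrt{\bar K/K}\Big\},
\qquad\text{and}\qquad
\mathfrak M(K,n)\ge\frac{c\,\bar\epsilon\sqrt{\bar n/n}}{\log^2(eN)}\quad\text{if }n\le\bar n .
\]
Every design has $K\le\bar K$ or $n\le\bar n$, which proves the first claim. If $\mathfrak M(K,n)=\tilde O(\bar\epsilon)$, the two inequalities force $\bar K/K=\tilde O(1)$ and $\bar n/n=\tilde O(1)$. Since $Kn\le\bar K\bar n$, the reverse bounds follow. \qed

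\end{document}
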